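# Exact array imaging of localized scatterers in random media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study narrow band array imaging of $M$ point scatterers through an unknown random medium that distorts the wavefronts. For the random phase model of such a medium, Chai, Moscoso and Papanicolaou obtained statistical stability in the limit of infinite aperture, for well separated scatterers that do not interact. We prove exact recovery in the same model. With probability one, a square array of $(2M+1)^2$ transducers, of any aperture, yields the positions and the moduli of the reflectivities by a non-iterative computation. There is no grid, separation or coherence condition, and neither multiple scattering nor the phase distortion has to be weak. We also show that $\upsilon$ illuminations determine the positions if and only if $M<2\upsilon$. With $M$ illuminations, $2M+3$ transducers suffice for uniqueness, and a number proportional to $M$ gives Lipschitz stability outside a set of media of exponentially small probability.

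**AMS classification scheme numbers.** 35R30, 78A46, 78A48

## 1. Introduction

Waves that cross tissue, the ocean or the atmosphere accumulate travel time errors from inhomogeneities that cannot be known in detail. Methods that match the recorded phases to those of a reference medium then produce images that vary from one realization of the medium to another. The difficulty is greatest for narrow band signals, where there is no averaging over frequency.

In this paper we ask when point scatterers can nevertheless be located exactly, from one frequency and one realization. We use the random phase model, in which the medium changes the phase of the Green's function and leaves its amplitude intact.

Our starting point is the work of Chai, Moscoso and Papanicolaou [1]. In a homogeneous medium they recover $M$ effective sources on a grid from one illumination when the coherence $\epsilon$ satisfies $\epsilon M<1/2$ [1, Theorem 3.1], following [2]. Their main result for random media is statistical stability [1, Propositions 5.3 and 5.4]: the normalized variances of inner products of Green's function vectors tend to zero as the aperture $a$ grows, with a bound of order $1/\log a$. They apply this to the hybrid-$\ell_1$ and MUSIC methods, for well separated scatterers on a grid and without multiple scattering. Exact recovery in a random medium is left conditional on a matrix inequality whose probability is not estimated.

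When the medium is known, MUSIC handles multiple scattering and off-grid positions; see [3] for recent guarantees. For unknown media, Borcea and Kocyigit [4] deblur coherent interferometric images by $\ell_1$ minimization, with error estimates that depend on the separation of the sources. Borcea and Garnier [5] estimate the modulus of the Fourier transform of the reflectivity. Moscoso, Novikov, Papanicolaou and Tsogka [6] learn the Green's function vectors from large data sets, and place them up to a rigid motion and a scaling. Closest in spirit to our work, Bartels and Pinaud [7] extract these vectors from the response matrix by blind source separation before forming an image. To our knowledge, no earlier result gives exact positions from a finite array in the random phase model.

We replace asymptotic stability by an image that is correct for almost every realization. The positions are read from the eigenvalues of a matrix pencil, which is found by solving one linear system. This removes the large aperture limit, the grid, the separation and the single scattering assumption. We then find the exact number of illuminations needed, which is $\lfloor M/2\rfloor+1$. In particular, exact recovery from a single illumination cannot extend to random media when $M\ge2$. Finally, we prove a stability estimate with exponentially small failure probability, using a number of transducers of the optimal order $M$.

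The idea of separating signals by linearizing a constraint on their moduli is due to van der Veen and Paulraj [8], and its finite sample identifiability was studied in [9]. There the moduli are known. Here they contain the unknown positions, and we linearize in the signals and the positions together. Our dimension counts are of the kind used in phase retrieval [10], and the stability proof uses Mendelson's small ball method [11].

We set up the model in §2. Exact recovery and the number of illuminations are treated in §3, and stability in §4. We conclude in §5, where we also state the limitations of the results. The proofs are collected in the appendices.

## 2. Data model

The array consists of $N$ distinct transducers $\boldsymbol x_r$ in the plane $x^{(3)}=0$. A *square array* is an $n\times n$ grid with pitch $h$ and aperture $a=(n-1)h$. There are $M\ge2$ scatterers, at distinct points $\boldsymbol y_j$ of the half-space $y^{(3)}>0$, with nonzero complex reflectivities $\alpha_j$.

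As in [1, §5.1], the Green's function at wavenumber $\kappa$ is

$$
\widehat G(\boldsymbol x,\boldsymbol y)=\frac{e^{i\kappa|\boldsymbol x-\boldsymbol y|+i\varphi(\boldsymbol x,\boldsymbol y)}}{4\pi|\boldsymbol x-\boldsymbol y|},\qquad
\varphi(\boldsymbol x,\boldsymbol y)=\sigma\kappa\int_{[\boldsymbol x,\boldsymbol y]}\mu(\cdot/l)\,ds. \tag{1}
$$

Here $\sigma>0$ is the strength of the fluctuations and $l$ is the correlation length. We take $\mu$ to be a centered stationary Gaussian field with continuous integrable covariance $R$, where $R(0)=1$. The reconstruction does not use $\sigma$, $l$ or $R$.

Let $\boldsymbol g(\boldsymbol y)=(\widehat G(\boldsymbol x_r,\boldsymbol y))_{r\le N}$, let $\boldsymbol g_0(\boldsymbol y)$ be the same vector with $\varphi=0$, and put $G=[\boldsymbol g(\boldsymbol y_1)\cdots\boldsymbol g(\boldsymbol y_M)]$. The illuminations are the columns of a fixed $N\times\upsilon$ matrix $F$ of rank $\upsilon$. By the Foldy–Lax equations [1, Appendix A], the effective sources $\Gamma$ and the data $B$ are

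$$
\Gamma=Z^{-1}G^TF,\qquad B=G\Gamma,\qquad
Z_{jj}=1/\alpha_j,\quad Z_{ij}=-\widehat G(\boldsymbol y_i,\boldsymbol y_j)\quad(i\ne j). \tag{2}
$$

We assume that $Z$ is almost surely invertible, so that the data are defined. The choice $F=I$ gives the full response matrix.

The scatterers are in *general position* if no line through two of them contains a third one or a transducer.

**Lemma 2.1.** *The $NM$ phases $\varphi(\boldsymbol x_r,\boldsymbol y_j)$ have a nondegenerate Gaussian law. In general position, this remains true when the phases $\varphi(\boldsymbol y_i,\boldsymbol y_j)$, $i<j$, are included.*

A nonzero Laurent polynomial in the corresponding values of $\widehat G$ is a nonzero trigonometric polynomial in these phases, so it is almost surely nonzero. We use this repeatedly. For example, if $\upsilon\ge M$, then $G$ and $G^TF$ have rank $M$ almost surely, and $B$ has the same range as $G$. In general position, all principal minors of $Z$ are almost surely nonzero, because their constant terms are.

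On the plane of the array, the squared distance to $\boldsymbol y$ is

$$
q_{\boldsymbol y}(\boldsymbol x)=|\boldsymbol x-\boldsymbol y|^2=\sum_{k=0}^3e_k(\boldsymbol x)\,m_k(\boldsymbol y), \tag{3}
$$

where

$$
\boldsymbol e(\boldsymbol x)=(|\boldsymbol x|^2,-2x^{(1)},-2x^{(2)},1),\qquad
\boldsymbol m(\boldsymbol y)=(1,y^{(1)},y^{(2)},|\boldsymbol y|^2).
$$

We write $q_j=q_{\boldsymbol y_j}$, and $\mathcal Q$ for the real span of $e_0,\dots,e_3$. The zeros of a nonzero element of $\mathcal Q$ lie on a circle or a line. They include at most $2n$ points of a square array.

## 3. Active array imaging in random media

By Lemma 2.1, any pattern of phases on the array is compatible with any positions of the scatterers. Exact information must therefore come from the amplitudes, through the identity $q_j(\boldsymbol x_r)|G_{rj}|^2=(4\pi)^{-2}$. The obstacle is that the data contain only unknown mixtures of the columns of $G$.

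### 3.1. Support recovery

Suppose that $\upsilon\ge M$. In this subsection the receivers may be uncalibrated, so that we record $DB$ with $D$ an unknown invertible diagonal matrix. Its rank gives $M$. Let the columns of the $N\times M$ matrix $U$ be a basis of its range, and let $\boldsymbol u_r$ be the rows of $U$. We look for Hermitian $M\times M$ matrices $X_0,\dots,X_3$ that solve the linear system

$$
\sum_{k=0}^3e_k(\boldsymbol x_r)\,\boldsymbol u_rX_k\boldsymbol u_r^*=0,\qquad r=1,\dots,N. \tag{4}
$$

The following is our main result.

**Theorem 3.1.** *Let the array be square with $n\ge2M+1$, and let $\upsilon\ge M$. For every configuration of scatterers and every $\sigma>0$, the following holds with probability one.*

*The solutions of (4) form a real vector space of dimension $M-1$, in which $X_0$ is invertible outside finitely many proper subspaces. For any solution with $X_0$ invertible, the matrices $X_kX_0^{-1}$ have a common basis of eigenvectors $\boldsymbol\beta_1,\dots,\boldsymbol\beta_M$, unique up to order and scale, and*

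$$
X_kX_0^{-1}\boldsymbol\beta_j=m_k(\boldsymbol y_j)\,\boldsymbol\beta_j,\qquad
U\boldsymbol\beta_j\propto D\boldsymbol g(\boldsymbol y_j). \tag{5}
$$

The eigenvalues are $y_j^{(1)}$, $y_j^{(2)}$ and $|\boldsymbol y_j|^2$, which determine $\boldsymbol y_j$. The reconstructed positions thus have no bias and no variance. The eigenvectors give the random Green's function vectors themselves. In [1, §5.2] these are approximated by singular vectors, which is the step that needs a large array and well separated, non-interacting scatterers.

**Remark 3.2.** The theorem also holds for a linear array, with the scatterers in an open half-plane bounded by its line. One omits the index $k=2$, and any $N\ge3M^2-M+1$ transducers suffice. For the four scatterers of [1, §5.4] this means $45$ transducers.

### 3.2. Reflectivity estimation

Now let $D=I$. Scale $U\boldsymbol\beta_j$ to have the known norm $\|\boldsymbol g_0(\boldsymbol y_j)\|_2$, and let $\widetilde G$ be the matrix with these columns. A dagger denotes the pseudoinverse.

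**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, almost surely the $j$th diagonal entry of $\widetilde G^TF(\widetilde G^\dagger B)^\dagger$ has modulus $1/|\alpha_j|$. Any change in the phases of the $\alpha_j$ can be offset by a change in the phases $\varphi$, without affecting $B$.*

### 3.3. Imaging using few illuminations

The guarantees in [1] do not improve with the number of illuminations [1, Remark 3.5]. In a random medium this number has a sharp threshold. We say that $B$ *determines the positions* if no other set of at most $M$ points in the half-space produces $B$, whatever phases and effective sources are assigned to it.

**Theorem 3.4.** *Let the scatterers be in general position. The following statements hold for all reflectivities and every illumination matrix $F$ of rank $\upsilon$.*

*(i) If $M<2\upsilon$ and the array is square with $n\ge2M+1$, then almost surely $B$ determines the positions.*

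*(ii) If $M\ge2\upsilon$, then for any array, almost surely $B$ does not determine the positions. Moreover, let a second configuration have the same reflectivities and sufficiently close positions. Then the two laws of $B$ are not mutually singular, so no estimator of the positions is almost surely correct for both.*

Part (i) covers almost twice as many scatterers as the rank of the data. In that case the range of $B$ is a proper subspace of the range of $G$, and the proof is different from that of Theorem 3.1.

## 4. Statistical stability and additive noise

Let $\upsilon\ge M$, and let $V$ be the range of $B$. Suppose that we know an $M$-dimensional subspace $\widetilde V$ whose orthogonal projector differs from that of $V$ by at most $\eta$ in operator norm. If $B+E$ is recorded, its $M$ leading left singular vectors span such a subspace with $\eta=2\|E\|/s_M(B)$, where $s_M$ is the $M$th singular value.

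We minimize the MUSIC residual over all possible wavefronts:

$$
\mathcal J(\boldsymbol y)=\min_\Theta\frac{\operatorname{dist}(\Theta\boldsymbol g_0(\boldsymbol y),\widetilde V)}{\|\boldsymbol g_0(\boldsymbol y)\|_2}
=\min_{\boldsymbol v\in\widetilde V}\frac{\big\||\boldsymbol v|-|\boldsymbol g_0(\boldsymbol y)|\big\|_2}{\|\boldsymbol g_0(\boldsymbol y)\|_2}. \tag{6}
$$

Here $\Theta$ runs over the diagonal unitary matrices, and moduli are taken entrywise. The next result shows that this freedom creates no ghosts.

**Proposition 4.1.** *Suppose that $N\ge2M+3$ and that the transducers are not all on a circle or a line. If $\widetilde V=V$, then almost surely the zeros of $\mathcal J$ in the half-space are exactly $\boldsymbol y_1,\dots,\boldsymbol y_M$.*

The order of $N$ is optimal, since Theorem 3.4(ii) with $F=I$ rules out $N\le M/2$.

For the quantitative statement we take a square array centered at the origin, with $a\le L$, and scatterers in the image window

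$$
\mathrm{IW}=\{\boldsymbol y:\ y^{(3)}\ge L,\ |\boldsymbol y|\le2L\}.
$$

Let $\tau^2$ be the smaller of $1$ and the least eigenvalue of the covariance matrix of the $NM$ phases $\varphi(\boldsymbol x_r,\boldsymbol y_j)$. It is positive by Lemma 2.1.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, if $N\ge CM$, the following holds with probability at least $1-e^{-cN}$. For every $\eta$ and $\widetilde V$ as above, $\mathcal J(\boldsymbol y_j)\le\eta$ for all $j$, and*

$$
\min_j|\boldsymbol y-\boldsymbol y_j|\le C\,\frac{M}{\tau^3}\,\frac{L^3}{a^2}\,\big(\mathcal J(\boldsymbol y)+\eta\big)\qquad\text{for all }\boldsymbol y\in\mathrm{IW}. \tag{7}
$$

Thus the image $\{\boldsymbol y\in\mathrm{IW}:\mathcal J(\boldsymbol y)\le\eta\}$ contains every scatterer, and each of its points is within a fixed multiple of $\eta$ of a scatterer. There is no error floor due to the medium.

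**Remark 4.3.** The factor $L^3/a^2$ in (7) cannot be reduced. If a point on the axis of the array is moved a distance $d$ along it, then $|\boldsymbol g_0|$ changes, up to a scalar factor, by a relative amount $O(a^2d/L^3)$.

We finish with a lower bound for $\tau$. It applies to the covariance $R(\boldsymbol x)=(1+|\boldsymbol x|)e^{-|\boldsymbol x|}$ mentioned in [1], whose Fourier transform is $32\pi(1+|\boldsymbol k|^2)^{-3}$.

**Proposition 4.4.** *In the same geometry, suppose that $\widehat R(\boldsymbol k)\ge c_0(1+|\boldsymbol k|^2)^{-3}$, and that any two scatterers subtend an angle at least $\vartheta\in(0,1]$ at every transducer. Then, with $c>0$ depending only on $c_0$,*

$$
\tau^2\ge\min\big\{1,\ c\,\kappa^2\sigma^2lh\,\min(1,\vartheta h/l)^4\big\}.
$$

Stronger fluctuations and wider spacing of the transducers therefore improve the bound that we obtain in (7).

## 5. Conclusions

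In the random phase model, a finite narrow band array locates point scatterers exactly for almost every medium, regardless of their separation and of multiple scattering. This is possible precisely when $M<2\upsilon$, and it reduces to linear algebra when $M\le\upsilon$.

The results rely on the amplitude law in (1). Amplitude fluctuations that the model neglects enter $\eta$ and are magnified by $L^3/a^2$, so the approach calls for wide apertures and accurate data. The stability estimate concerns the functional (6), whose evaluation is a nonconvex problem. We have not bounded the condition number of (4) or tested it numerically. For $M/2<\upsilon<M$ we prove uniqueness but give no efficient algorithm.

## Appendix

We use the following standard facts about semialgebraic sets [12].

- Projections of semialgebraic sets are semialgebraic and have no larger dimension.
- A set with fibers of dimension at most $k$ over a base of dimension $p$ has dimension at most $k+p$.
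- A semialgebraic subset of a torus has interior points if it has full dimension, and has measure zero otherwise.
- A semialgebraic surjection has a semialgebraic section, which is $C^1$ outside a set of lower dimension.

We write $\mathbb T$ for the unit circle and $G_{rj}=w_{rj}z_{rj}$, where $w_{rj}=(4\pi|\boldsymbol x_r-\boldsymbol y_j|)^{-1}$ and $z_{rj}\in\mathbb T$.

### A. Proof of the result in §2

**Proof of Lemma 2.1.** A real linear combination of the phases has the form $\sigma\kappa\int\mu(\cdot/l)\,d\nu$, where $\nu$ is the same combination of the length measures on the segments. Its variance is a positive multiple of

$$
\int|\widehat\nu(\boldsymbol k/l)|^2\,\widehat R(\boldsymbol k)\,d\boldsymbol k.
$$

The function $\widehat R$ is continuous, nonnegative and not identically zero, and $\widehat\nu$ is entire. Hence the variance vanishes only if $\nu=0$.

Length measures on different lines are mutually singular. Segments $[\boldsymbol x_r,\boldsymbol y_j]$ on a common line share their transducer and have different far ends, so their measures are linearly independent. This proves the first assertion. In general position all the segments, including the $[\boldsymbol y_i,\boldsymbol y_j]$, lie on different lines, which proves the second. ∎

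### B. Proof of results in §3

**Proof of Theorem 3.1.** Almost surely $U=DGH$ with $H$ invertible. Put $Y_k=HX_kH^*$ and $Y(\boldsymbol x)=\sum_ke_k(\boldsymbol x)Y_k$. After division by $|D_{rr}|^2$, system (4) becomes

$$
\sum_{i,j}Y_{ij}(\boldsymbol x_r)\,G_{ri}\overline{G_{rj}}=0,\qquad r=1,\dots,N. \tag{8}
$$

It has the $(M-1)$-dimensional space of solutions

$$
Y(\boldsymbol x)=\operatorname{diag}\big(t_jq_j(\boldsymbol x)\big),\qquad t_j\in\mathbb R,\quad\sum_jt_j=0. \tag{9}
$$

There are $4M^2$ real unknowns. To exclude other solutions, we show that the rank is almost surely at least $4M^2-M+1$. By discarding equations we may assume that $n=2M+1$.

Let $\boldsymbol s_r\in\mathbb R^{M(M-1)}$ list the real and imaginary parts of $G_{ri}\overline{G_{rj}}$ for $i<j$. After rescaling the unknowns, (8) reads

$$
\sum_{j=1}^M\frac{p_j(\boldsymbol x_r)}{q_j(\boldsymbol x_r)}+\sum_{m=1}^{M(M-1)}s_{rm}\,\tilde p_m(\boldsymbol x_r)=0,\qquad p_j,\tilde p_m\in\mathcal Q. \tag{10}
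$$

We first find the rank of the block that acts on the $p_j$. Suppose that the first sum in (10) vanishes on the array. The polynomial $\sum_jp_j\prod_{i\ne j}q_i$ has degree at most $2M$ and vanishes on a $(2M+1)\times(2M+1)$ grid, so it is zero. Each $q_j$ is a positive quadratic, hence irreducible over $\mathbb R$, and no two are proportional. Therefore $q_j$ divides $p_j$, which gives $p_j=t_jq_j$ and $\sum t_j=0$. The block thus has rank $4M-(M-1)=3M+1$. Choose a nonsingular submatrix of this size, and call its set of rows $I_0$.

Next we choose, among the other transducers, disjoint quadruples $I_1,\dots,I_{M(M-1)}$ on each of which the vectors $\boldsymbol e(\boldsymbol x_r)$ are independent. Before each choice, the number of unused transducers is at least

$$
(2M+1)^2-(3M+1)-4(M^2-M-1)=5M+4.
$$

This exceeds $2n=4M+2$. The unused vectors $\boldsymbol e(\boldsymbol x_r)$ therefore span $\mathbb R^4$, and the choice can be made.

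Let $\Delta$ be the minor of (10) formed by the rows in $I_0\cup I_1\cup\dots\cup I_{M(M-1)}$, the $3M+1$ columns chosen above, and all the columns of the $\tilde p_m$. Its size is $4M^2-M+1$. Regard the $\boldsymbol s_r$ for the moment as free variables. Set $\boldsymbol s_r=0$ on $I_0$, and let $\boldsymbol s_r$ be the $m$th coordinate vector on $I_m$. The matrix is then block triangular with invertible diagonal blocks. So $\Delta$ is not the zero polynomial.

As the phases in row $r$ vary, the actual values of $\boldsymbol s_r$ lie in no affine hyperplane. This is because the characters $1$ and $z_i\bar z_j$, $i\ne j$, of $\mathbb T^M$ are linearly independent. Also, $\Delta$ is affine in each $\boldsymbol s_r$ separately. If it vanished for all phases, then by freeing one $\boldsymbol s_r$ at a time we would find that it vanishes identically. Hence $\Delta$ is a nonzero trigonometric polynomial in the phases, and it is almost surely nonzero by Lemma 2.1.

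All solutions are therefore given by (9). The matrix $X_0=H^{-1}\operatorname{diag}(t_j)(H^*)^{-1}$ is invertible when no $t_j$ vanishes. Since $M\ge2$, each condition $t_j=0$ defines a proper subspace. When $X_0$ is invertible, (3) gives

$$
X_kX_0^{-1}=H^{-1}\operatorname{diag}\big(m_k(\boldsymbol y_j)\big)H.
$$

The vectors $\boldsymbol m(\boldsymbol y_j)$ are distinct, so the common eigenvectors are the multiples of the columns of $H^{-1}$. Since $UH^{-1}=DG$, we obtain (5). ∎

For Remark 3.2 the proof is the same with $\dim\mathcal Q=3$. The first block has rank $2M+1$, and any three transducers can replace a quadruple. This uses $2M+1+3M(M-1)$ transducers.

**Proof of Corollary 3.3.** By (5), $\widetilde G=G\Theta$ with $\Theta$ diagonal and unitary. The matrix $\widetilde G^\dagger B=\Theta^{-1}\Gamma$ has rank $M$, and (2) gives $\widetilde G^TF=(\Theta Z\Theta)\,\Theta^{-1}\Gamma$. The matrix in the statement is therefore $\Theta Z\Theta$, whose diagonal entries have moduli $1/|\alpha_j|$.

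For any diagonal unitary $\Theta$, the pair $(G\Theta,\Theta Z\Theta)$ gives the same $B$ as $(G,Z)$. It has the same amplitudes, and its reflectivities are $\alpha_j\Theta_{jj}^{-2}$. ∎

For Theorem 3.4 we need to know that a sum of fewer than $2\upsilon$ circles in $\mathbb C^\upsilon$ determines its summands. We use Rado's theorem [13]: if every $s$ members of a finite family of real subspaces span a space of dimension at least $s$, for all $s$, then one can choose linearly independent vectors, one from each member.

**Lemma B.1.** *Let $2\le\upsilon\le M<2\upsilon$. Let $\boldsymbol v_1,\dots,\boldsymbol v_M\in\mathbb C^\upsilon$ be such that any $\upsilon$ of them are linearly independent, and let $\boldsymbol v'_1,\dots,\boldsymbol v'_M\in\mathbb C^\upsilon$ be arbitrary. Define $\Phi(z)=\sum z_j\boldsymbol v_j$ and $\Phi'(z)=\sum z_j\boldsymbol v'_j$ on $\mathbb T^M$. If the set $\{z:\Phi(z)\in\Phi'(\mathbb T^M)\}$ has dimension $M$, then the two lists of vectors agree up to order and factors of modulus one.*

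**Proof.** Taking a section, we find a nonempty open set $O\subset\mathbb T^M$ and a $C^1$ map $f:O\to\mathbb T^M$ with $\Phi=\Phi'\circ f$.

Fix $j$ and consider the $M+1$ real planes $\mathbb C\boldsymbol v_1,\dots,\mathbb C\boldsymbol v_M,\mathbb C\boldsymbol v_j$. Any $s\ge2$ of them span a space of real dimension at least $2\min(s-1,\upsilon)$. This is at least $s$, because $s\le M+1\le2\upsilon$. By Rado's theorem, the vectors

$$
iz_1\boldsymbol v_1,\ \dots,\ iz_M\boldsymbol v_M,\ z_j\boldsymbol v_j \tag{11}
$$

are independent over $\mathbb R$ for some $z$. By analyticity they are independent on a dense open set. Shrinking $O$, we may assume this for all $z\in O$ and all $j$.

Write $\boldsymbol u\cdot\boldsymbol v=\sum u_iv_i$, so that the real linear functionals on $\mathbb C^\upsilon$ are the maps $\boldsymbol v\mapsto\operatorname{Re}\boldsymbol u\cdot\boldsymbol v$. Fix $z^0\in O$. Among the functionals that annihilate the first $M$ vectors in (11), those that also annihilate $z_j^0\boldsymbol v_j$ form a proper subspace. Hence there is $\boldsymbol u^0$ for which every $z_j^0\,\boldsymbol u^0\cdot\boldsymbol v_j$ is real and nonzero. Let $\varepsilon_j$ be its sign. For $\boldsymbol u$ near $\boldsymbol u^0$, define $z(\boldsymbol u)\in O$ by

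$$
z_j(\boldsymbol u)=\varepsilon_j\,\frac{|\boldsymbol u\cdot\boldsymbol v_j|}{\boldsymbol u\cdot\boldsymbol v_j},
$$

and put $z'=f(z(\boldsymbol u))$.

The functional given by $\boldsymbol u$ annihilates the range of $d\Phi$ at $z(\boldsymbol u)$. This range has dimension $M$ and lies in the range of $d\Phi'$ at $z'$, which has dimension at most $M$. The two ranges coincide, so every $z'_k\,\boldsymbol u\cdot\boldsymbol v'_k$ is real. Applying the functional to $\Phi=\Phi'\circ f$ gives

$$
\sum_j\varepsilon_j|\boldsymbol u\cdot\boldsymbol v_j|=\sum_k\varepsilon'_k|\boldsymbol u\cdot\boldsymbol v'_k|, \tag{12}
$$

where the signs $\varepsilon'_k$ can be taken constant on a smaller open set of $\boldsymbol u$.

Both sides of (12) are real analytic off a finite union of complex hyperplanes, whose complement is connected and dense. So (12) holds on all of $\mathbb C^\upsilon$. The $\boldsymbol v_j$ are pairwise non-proportional, so the left side is not differentiable at a generic point of the hyperplane $\boldsymbol u\cdot\boldsymbol v_j=0$. Hence some $\boldsymbol v'_k$ is a nonzero multiple $b_j\boldsymbol v_j$. As $j$ varies, this accounts for all $M$ primed vectors. Now (12) has the form $\sum_j(\varepsilon_j\pm|b_j|)\,|\boldsymbol u\cdot\boldsymbol v_j|=0$, and the same differentiability argument gives $|b_j|=1$. ∎

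**Proof of Theorem 3.4(i).** Suppose first that $\upsilon\ge M$, and let $B=G'\Gamma'$ come from a set of at most $M$ points. Since $B$ has rank $M$, this set has exactly $M$ points and $G'$ has range $V$. Each of the points is then a zero of (6) with $\widetilde V=V$. Proposition 4.1, proved independently below, shows that they are the $\boldsymbol y_j$.

Now let $M/2<\upsilon\le M-1$, which forces $\upsilon\ge2$. For fixed $Z$, the map $G\mapsto Z^{-1}G^TF$ is onto $\mathbb C^{M\times\upsilon}$. So, by Lemma 2.1, almost surely any $\upsilon$ of the rows $\boldsymbol\gamma_j$ of $\Gamma$ are independent. Because $\Gamma$ depends on the phases, we treat all such matrices at once.

Consider the parameters $(\Gamma,\Gamma',\boldsymbol y'_1,\dots,\boldsymbol y'_M)$, where $\Gamma$ has this independence property, $\Gamma'\in\mathbb C^{M\times\upsilon}$ is arbitrary, and $\{\boldsymbol y'_k\}\ne\{\boldsymbol y_j\}$. Sets of fewer than $M$ points are included by repeating a point and using zero rows in $\Gamma'$. The parameters form a semialgebraic set of dimension at most

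$$
4M\upsilon+3M\le4M^2-M.
$$

For fixed parameters, let $S_r$ be the set of $z\in\mathbb T^M$ for which some $z'\in\mathbb T^M$ satisfies

$$
\sum_jz_jw_{rj}\boldsymbol\gamma_j=\sum_kz'_kw'_{rk}\boldsymbol\gamma'_k,\qquad
w'_{rk}=(4\pi|\boldsymbol x_r-\boldsymbol y'_k|)^{-1}.
$$

Suppose that $\dim S_r=M$. Lemma B.1 gives a permutation $j\mapsto k(j)$ such that $w'_{rk(j)}\boldsymbol\gamma'_{k(j)}$ equals $w_{rj}\boldsymbol\gamma_j$ up to a factor of modulus one. The permutation is the same for all such $r$, because the $\boldsymbol\gamma_j$ are pairwise non-proportional. Fix $j$ with $\boldsymbol y'_{k(j)}\ne\boldsymbol y_j$. Then $\boldsymbol x_r$ is a zero of

$$
\|\boldsymbol\gamma_j\|_2^2\,q_{\boldsymbol y'_{k(j)}}-\|\boldsymbol\gamma'_{k(j)}\|_2^2\,q_j,
$$

which is a nonzero element of $\mathcal Q$. Thus $\dim S_r=M$ for at most $2n$ values of $r$, and

$$
\dim\prod_rS_r\le NM-(n^2-2n)\le NM-(4M^2-1).
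$$

The union of these products over all parameters has dimension at most $NM-M+1<NM$. It contains every array $(z_{rj})$ for which $\Gamma$ has the independence property and $B$ fails to determine the positions. By Lemma 2.1 it has probability zero. ∎

**Proof of Theorem 3.4(ii).** By (2), the data lie in the complex vector space

$$
\mathcal S=\{B\in\mathbb C^{N\times\upsilon}:F^TB\text{ is symmetric}\}.
$$

Let $d$ be its complex dimension. We show that the derivative of $B$ with respect to the $NM$ phases $\varphi(\boldsymbol x_r,\boldsymbol y_j)$ is almost surely onto $\mathcal S$.

Fix the phases between scatterers so that all principal minors of $Z$ are nonzero, as is almost surely the case. By Jacobi's identity for complementary minors, the same holds for $T=Z^{-1}$. Put $\Psi(G)=GTG^TF$. In a basis of $\mathcal S$, let $\Lambda(G)$ be the $d\times NM$ matrix with columns $G_{rj}\,\partial\Psi/\partial G_{rj}$. The derivative with respect to the phases is $i\Lambda(G)$, acting on real vectors. It is onto if and only if

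$$
\begin{pmatrix}\Lambda(G)\\ \overline\Lambda(G^\sharp)\end{pmatrix},\qquad G^\sharp_{rj}=w_{rj}^2/G_{rj}, \tag{13}
$$

has complex rank $2d$. Here $\overline\Lambda$ is $\Lambda$ with conjugated coefficients, and we used that $G^\sharp=\overline G$ when $|G_{rj}|=w_{rj}$. The minors of (13) are Laurent polynomials in $G$. It is therefore enough to find one complex matrix $G$, with nonzero entries of any size, at which the rank is $2d$.

Since $M\ge2\upsilon$, we can take $G=[\,tG_1\ \ t^{-1}G_2\ \ G_3\,]$, where $G_1$ and $G_2$ have $\upsilon$ columns each. The entries of $\Lambda$ are homogeneous quadratics. As $t\to\infty$, the matrix (13) divided by $t^2$ therefore tends to

$$
\begin{pmatrix}\Lambda_1(G_1)&0&0\\0&\overline\Lambda_2(G_2^\sharp)&0\end{pmatrix}.
$$

Here $\Lambda_i$ is formed in the same way from $\Psi_i(G_i)=G_iT_iG_i^TF$, and $T_i$ is the corresponding principal block of $T$.

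The image of $\Psi_i$ contains every $B\in\mathcal S$ with $F^TB$ invertible, and these form a nonempty open set. Indeed, invertible complex symmetric matrices of the same size are congruent, so $(F^TB)^{-1}=KT_iK^T$ for some $K$, and then $\Psi_i(BK)=B$. By Sard's theorem and analyticity, $\Lambda_i$ has rank $d$ at a generic point. Hence (13) has rank $2d$ for generic $G_1,G_2$ and large $t$.

At a point where the derivative is onto, we apply the implicit function theorem. Every sufficiently close configuration, with the same reflectivities, produces the same data $B_0$ for suitable nearby phases, and the derivative is still onto there. This proves the first assertion.

For the second, fix one such point. Nearby configurations are still in general position, so their phases have a positive continuous density. The image of such a law under a submersion dominates a positive multiple of Lebesgue measure near the image point. Both laws of $B$ therefore dominate a positive multiple of Lebesgue measure on a common neighborhood of $B_0$ in $\mathcal S$. ∎

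### C. Proof of results in §4

**Proof of Proposition 4.1.** Almost surely $V$ is the range of $G$. So $\mathcal J(\boldsymbol y)=0$ if and only if $|G\boldsymbol\beta|=|\boldsymbol g_0(\boldsymbol y)|$ for some $\boldsymbol\beta\ne0$. This holds at each $\boldsymbol y_j$.

If $\beta_j$ is the only nonzero entry of $\boldsymbol\beta$, then $|\beta_j|^2q_{\boldsymbol y}-q_j\in\mathcal Q$ vanishes on the array. It is then zero, and $\boldsymbol y=\boldsymbol y_j$.

If $\boldsymbol\beta$ has two nonzero entries $\beta_i,\beta_j$, then the coefficient of $z_{ri}\bar z_{rj}$ in $|(G\boldsymbol\beta)_r|^2$ is nonzero. For fixed $(\boldsymbol\beta,\boldsymbol y)$, each row of $(z_{rj})$ is thus confined to a set of dimension at most $M-1$. We may take the first nonzero entry of $\boldsymbol\beta$ to be positive, which leaves $2M+2$ real parameters. The exceptional arrays $(z_{rj})$ form a set of dimension at most $N(M-1)+2M+2<NM$, which has probability zero. ∎

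In the next two proofs, $c$ and $C$ denote positive absolute constants that may change from line to line. Put

$$
A=4\pi LG,\qquad W_r(\boldsymbol y)=\frac{L}{|\boldsymbol x_r-\boldsymbol y|},\qquad
\omega(\boldsymbol\beta)^2=\sum_{i\ne j}|\beta_i|^2|\beta_j|^2.
$$

Then $|A_{rj}|=W_r(\boldsymbol y_j)$, and $1/3\le W_r\le1$ on IW. The following lemma says that a true mixture of Green's function vectors cannot imitate the amplitude of a single one.

**Lemma C.1.** *There are absolute constants $p,c_1>0$ such that, if $N\ge CM$, the following holds with probability at least $1-e^{-2p^2N}$. For all $\boldsymbol\beta\in\mathbb C^M$ and $\boldsymbol y\in\mathrm{IW}$, at least $2pN$ indices $r$ satisfy*

$$
\big|\,|(A\boldsymbol\beta)_r|^2-W_r(\boldsymbol y)^2\big|\ge c_1\tau^3\omega(\boldsymbol\beta). \tag{14}
$$

**Proof.** The covariance of the phases dominates $\tau^2I$. We can therefore realize them as $\varphi'_{rj}+\tau\xi_{rj}$, where the $\xi_{rj}$ are independent standard Gaussian variables, independent of $\varphi'$. We condition on $\varphi'$, which makes the rows of $A$ independent. All the bounds below are uniform in $\varphi'$.

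Fix $r$, $\boldsymbol\beta$ and $\boldsymbol y$. The quantity inside the outer modulus in (14) has the form

$$
Q=\Big|\sum_jb_je^{i\tau\xi_j}\Big|^2-W_r(\boldsymbol y)^2,\qquad|b_j|\ge|\beta_j|/3.
$$

Let $m=e^{-\tau^2/2}$ and $\zeta_j=e^{i\tau\xi_j}-m$. Then

$$
\mathbb E\zeta_j=0,\qquad\mathbb E|\zeta_j|^2=1-m^2,\qquad\mathbb E\zeta_j^2=-m^2(1-m^2).
$$

Expand $Q$ in the $\zeta_j$. The terms $2\operatorname{Re}(b_i\bar b_j\zeta_i\bar\zeta_j)$, $i<j$, are orthogonal to each other. They are also orthogonal to the remaining terms, each of which depends on at most one variable. Using $(2\operatorname{Re}v)^2=2|v|^2+2\operatorname{Re}v^2$, we get

$$
\mathbb EQ^2\ge(1-m^2)^2(1-m^4)\sum_{i\ne j}|b_ib_j|^2\ge c\,\tau^6\omega(\boldsymbol\beta)^2. \tag{15}
$$

Next we show that $\|Q\|_{L^4}\le C\|Q\|_{L^2}$. The variables $\sin\tau\xi$ and $\cos\tau\xi-m$ are centered and orthogonal, with variances $(1-e^{-2\tau^2})/2$ and $(1-e^{-\tau^2})^2/2$. Their moduli are at most $\tau|\xi|$ and $\tau^2(\xi^2+1)/2$. So, for $0<\tau\le1$, their normalized versions $f_1(\xi),f_2(\xi)$ have uniformly bounded $L^4$ norms.

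For martingale differences $d_j$, Burkholder's square function inequality [14] and Minkowski's inequality give

$$
\Big\|\sum_jd_j\Big\|_{L^4}^2\le C\sum_j\|d_j\|_{L^4}^2. \tag{16}
$$

The martingale differences of $Q$ are $d_j=f_1(\xi_j)P_{j1}+f_2(\xi_j)P_{j2}$, where $P_{j1}$ and $P_{j2}$ are affine in the $f_1(\xi_i),f_2(\xi_i)$ with $i<j$. Applying (16) to these affine functions gives $\|P_{jk}\|_{L^4}\le C\|P_{jk}\|_{L^2}$. Independence then gives $\|d_j\|_{L^4}\le C\|d_j\|_{L^2}$, and a second use of (16) proves the claim.

By (15) and the Paley–Zygmund inequality applied to $Q^2$, we can choose absolute constants $p,c_1>0$ so that (14) has probability at least $4p$.

It remains to make this uniform. After squaring and multiplying by $q_{\boldsymbol y}(\boldsymbol x_r)^2$, condition (14) is a polynomial inequality of degree at most $8$ in the $k=2M+3$ real variables $(\boldsymbol\beta,\boldsymbol y)$. For $N\ge k$, any $N$ such polynomials have at most $(400N/k)^k$ sign patterns [15, Theorem 6.2.1].

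Let $\Omega$ be the supremum over $(\boldsymbol\beta,\boldsymbol y)$ of the expected fraction of indices satisfying (14), minus the actual fraction. Symmetrization and the maximal inequality for finitely many Rademacher sums [16] give

$$
\mathbb E\,\Omega\le2\sqrt{\frac{2k\log(400N/k)}{N}}\le p
$$

when $N\ge CM$. Changing one row of $A$ changes $\Omega$ by at most $1/N$. The bounded differences inequality [16] gives $\mathbb P(\Omega>2p)\le e^{-2p^2N}$, and the lemma follows. ∎

**Proof of Theorem 4.2.** By the first expression in (6), replacing $\widetilde V$ with $V$ changes $\mathcal J$ by at most $\eta$. This gives $\mathcal J(\boldsymbol y_j)\le\eta$ and reduces (7) to the case $\widetilde V=V$, $\eta=0$.

We work on the event of Lemma C.1, and write $\|\cdot\|_N$ for the root mean square over the array. Given $\boldsymbol y\in\mathrm{IW}$, choose $\boldsymbol\beta$ with

$$
\rho:=\big\||A\boldsymbol\beta|-W(\boldsymbol y)\big\|_N\le\mathcal J(\boldsymbol y).
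$$

The diameter of IW is at most $4L\le4L^3/a^2$. So we may assume that $M\rho/\tau^3$ is less than a small absolute constant.

At most $pN$ entries of $|A\boldsymbol\beta|-W(\boldsymbol y)$ exceed $\rho/\sqrt p$ in modulus. Some other index satisfies (14), and therefore $\omega(\boldsymbol\beta)\le C\rho/\tau^3$. We also have

$$
\sqrt M\,\|\boldsymbol\beta\|_2\ge\|A\boldsymbol\beta\|_N\ge\tfrac13-\rho\ge\tfrac16.
$$

Let $\beta_j$ be an entry of largest modulus, and let $\boldsymbol\beta'$ be $\boldsymbol\beta$ with this entry set to zero. Then

$$
\omega(\boldsymbol\beta)^2=\sum_i|\beta_i|^2\big(\|\boldsymbol\beta\|_2^2-|\beta_i|^2\big)\ge\|\boldsymbol\beta\|_2^2\,\|\boldsymbol\beta'\|_2^2.
$$

Hence $\|A\boldsymbol\beta'\|_N\le\sqrt M\|\boldsymbol\beta'\|_2\le CM\rho/\tau^3$. With $t=|\beta_j|$ we conclude that

$$
\|tW(\boldsymbol y_j)-W(\boldsymbol y)\|_N\le\delta:=CM\rho/\tau^3\le1.
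$$

In particular $t\le6$. Multiplying entrywise by the bounded factor $(tW(\boldsymbol y_j)+W(\boldsymbol y))\,q_jq_{\boldsymbol y}/L^4$ gives

$$
\|t^2q_{\boldsymbol y}-q_j\|_N\le CL^2\delta.
$$

The Gram matrix of $1$, $x^{(1)}/a$, $x^{(2)}/a$, $|\boldsymbol x|^2/a^2$ for $\|\cdot\|_N$ depends only on $n$. It is positive definite for each $n\ge3$ and has a positive definite limit, so it is bounded below uniformly. Writing $\boldsymbol y^\perp=(y^{(1)},y^{(2)})$ and using (3), we get

$$
a^2|t^2-1|+a\,|t^2\boldsymbol y^\perp-\boldsymbol y_j^\perp|+\big|t^2|\boldsymbol y|^2-|\boldsymbol y_j|^2\big|\le CL^2\delta.
$$

Since $a\le L$ and $|\boldsymbol y|\le2L$, it follows that

$$
|\boldsymbol y^\perp-\boldsymbol y_j^\perp|\le CL^3\delta/a^2,\qquad
\big||\boldsymbol y|^2-|\boldsymbol y_j|^2\big|\le CL^4\delta/a^2.
$$

The squares of the third coordinates therefore differ by at most $CL^4\delta/a^2$. Both coordinates are at least $L$, so they differ by at most $CL^3\delta/a^2$. This proves (7). ∎

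**Proof of Proposition 4.4.** We measure lengths in units of $l$ and put $d=\min(1,\vartheta h)/500$. On each ray $[\boldsymbol x_r,\boldsymbol y_j]$, let $I_{rj}$ be the part at distance between $h/100$ and $h/50$ from $\boldsymbol x_r$.

The distance from $I_{rj}$ to another ray from $\boldsymbol x_r$ is at least $(h/100)\sin\vartheta>2d$. Every ray makes an angle with the array plane whose sine is at least $1/3$. So the distance from $I_{rj}$ to a ray from another transducer is at least $h/3-h/50>2d$.

Choose smooth functions $\chi_{rj}\ge0$ that equal $1$ on $I_{rj}$, are supported in its $d$-neighborhood, and have derivatives of order $k\le3$ bounded by $Cd^{-k}$. Their supports are disjoint, each meets only its own ray, and $\|\chi_{rj}\|_{H^3}^2\le Chd^{-4}$.

Given real numbers $b_{rj}$ with $\sum b_{rj}^2=1$, let $\nu$ be the corresponding combination of length measures on the rays, and let $\chi=\sum b_{rj}\chi_{rj}$. Then

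$$
\frac h{100}\le\int\chi\,d\nu\le\|\nu\|_{H^{-3}}\|\chi\|_{H^3}\le C\|\nu\|_{H^{-3}}\,h^{1/2}d^{-2}.
$$

By the hypothesis on $\widehat R$,

$$
\operatorname{Var}\sum_{r,j}b_{rj}\varphi(\boldsymbol x_r,\boldsymbol y_j)\ge c\,\kappa^2\sigma^2\|\nu\|_{H^{-3}}^2\ge c\,\kappa^2\sigma^2hd^4.
$$

Restoring the unit of length gives the result. ∎
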